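\documentclass[11pt,a4paper]{article}
\usepackage[textwidth=15.2cm,textheight=23cm,centering]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\setlist[enumerate]{label=(\arabic*),leftmargin=*,itemsep=2pt}
\newlist{steps}{enumerate}{1}
\setlist[steps]{label=\arabic*.,leftmargin=*,itemsep=3pt}

\newcommand{\K}{\mathbb K}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\nat}{\mathrm{nat}}
\newcommand{\dv}{\operatorname{\underline{dim}}}
\DeclareMathOperator{\Vect}{Vec}
\DeclareMathOperator{\Pers}{Pers}
\DeclareMathOperator{\Comp}{Comp}
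\DeclareMathOperator{\Lan}{Lan}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\Irr}{Irr}
\DeclareMathOperator{\coker}{coker}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\PH}{PH}

\title{Exact Transfers\\[4pt]
\large What the Kan Discrepancy of Persistent Homology Certifies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much does a small transfer discrepancy certify? Melodia compares an observed diagram of persistence modules, object by object, with the left Kan extension of a source diagram along a change of task $J$. A vanishing discrepancy is known to give a natural isomorphism for discrete target tasks, but not in general. We answer the question for every functor $J$ between finite categories and finitely presented modules. If the discrepancy is at most $1$ and there are $r$ bars, the largest possible interleaving distance of the two diagrams is at most $5$, of order $\log r$, of order $r$, or infinite. Explicit conditions on simple representations decide the case, all four cases occur, and a vanishing discrepancy forces a natural isomorphism precisely in the first three. We also extend Melodia's Mayer--Vietoris theorem from two sets to any number and make it quantitative. The distance from a gluing to the exact gluings is half the length of the longest bar in the kernel or cokernel of the comparison map, and we bound this length optimally from the source. It determines the functorial discrepancy of the gluing up to a factor $2$. Over a finite field every smaller factor is NP-hard to achieve, already for two sets.
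\end{abstract}

\section{Introduction}

A test that inspects the parts of a structure one at a time is useful to the extent that it controls the whole. \citet{melodia} proposes such a test for learned representations. Tasks are small categories, a functor $J:\A\to\B$ changes one task into another, and the persistent homology of a representation gives diagrams $F$ on $\A$ and $G$ on $\B$. The transfer discrepancy $\Comp_J(F,G)$ is the largest distance between $(\Lan_JF)(b)$ and $G(b)$, and it can be read off barcodes. The functorial discrepancy $\Comp^\nat_J(F,G)$ admits only interleavings that commute with the morphisms of $\B$. It is the second number that says whether $G$ is the transported diagram.

Two theorems of that paper describe what the test certifies. Theorem~2.8 concerns its zero set. For a discrete target task and a separated distance, $\Comp_J(F,G)=0$ implies $\Lan_JF\cong G$, and an example with two parallel arrows shows that the implication can fail. Theorem~5.6 concerns data glued from two sets. The discrepancy is then zero, positive or infinite according to a Mayer--Vietoris kernel. The first theorem leaves open which changes of task behave like discrete ones. The second leaves open how large the loss is and what happens for three or more sets.

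We sharpen both theorems.
\begin{enumerate}
\item \textbf{A classification of all finite changes of task} (Theorem~\ref{thm:main}). The best factor by which $\Comp_J$ bounds $\Comp_J^\nat$ on diagrams with $r$ bars is at most $5$, of order $\log r$, of order $r$, or infinite. We give necessary and sufficient conditions for each case, and so for the implication of Theorem~2.8. We also determine the functors between small categories for which the implication holds in every separated target (Proposition~\ref{prop:all}).
\item \textbf{An exact formula for the loss} (Theorem~\ref{thm:defect}). For every $J$ and every comparison of $F$ with $G$, the distance to the class of left Kan extensions is half the delay needed to invert the induced map $\Lan_JF\Rightarrow G$.
\item \textbf{Gluing any number of sets} (Theorem~\ref{thm:gluing}). For a cover this delay is the length of a single bar, which we bound optimally in terms of the source. Without triple overlaps we obtain sharp two-sided bounds on the distance in Theorem~5.6. For every nerve that contains a triangle, that distance can miss an infinite loss.
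\item \textbf{A tight threshold} (Theorem~\ref{thm:hard}). The same bar approximates the functorial discrepancy of a gluing within a factor $2$. Over a finite field no polynomial-time algorithm achieves a smaller factor unless $\mathrm P=\mathrm{NP}$.
\end{enumerate}

That modules at interleaving distance zero are isomorphic is known for finitely presented multiparameter modules \citep{lesnick} and, up to ephemeral modules, more generally \citep{bgs}. These results start from interleavings of whole diagrams, whereas we start from unrelated interleavings of their values. For diagrams over one arrow, \citet{ladder} construct a stable invariant. We ask for which tasks the objectwise barcodes already suffice.

The persistent Mayer--Vietoris sequence and spectral sequence are studied by \citet{difabio}, \citet{lipsky} and \citet{torras}, and \citet[Lemma~3.1]{yoon} treat Vietoris--Rips complexes over one-dimensional nerves. Closest to our bound from the source is the approximate nerve theorem of \citet{govc}, which compares a space with the nerve of an almost acyclic cover and is tight. We compare it with the extension of homology and assume no acyclicity, but we follow their method of adding errors along the spectral sequence and testing the result on covered spheres.

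Several other tools are borrowed. Hall's theorem is applied to barcodes as in \citet{bjerkevik}. Lemma~\ref{lem:inverse} is a form of the single-morphism criterion of \citet[Corollary~6.6]{bl} that keeps the given morphism, and we claim no novelty for it. The hardness proof starts from the matrix problem of \citet{bbk}, who use it for two-parameter modules. To our knowledge the classification, the formula for the loss, the sharp statements on gluings and the threshold $2$ are new.

\section{The Modulus of a Change of Task}\label{sec:modulus}

\textbf{Conventions.} Fix a field $\K$ and let $\Pers$ be the category of functors $(\R,\le)\to\Vect_\K$. We write $\Sigma_\varepsilon$ for the shift and $\tau_\varepsilon:M\to\Sigma_\varepsilon M$ for the transition morphism, and we omit shifts of morphisms in composites. An $\varepsilon$-\textbf{interleaving} of modules, or of diagrams of modules, is a pair $\varphi:X\to\Sigma_\varepsilon Y$, $\psi:Y\to\Sigma_\varepsilon X$ with both composites equal to $\tau_{2\varepsilon}$. The infimum of these $\varepsilon$ is $d_I(X,Y)$.

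A module is \textbf{finitely presented} if it is a finite sum of interval modules $\K_{[x,y)}$ with $-\infty<x<y\le\infty$, and a diagram is finitely presented if its values are. These modules are closed under finite sums, kernels and cokernels, and they include the persistent homology of finite metric spaces. For a diagram $X:\B\to\Pers$ we write $X_t:\B\to\Vect_\K$ for its value at the scale $t$.

\textbf{Matchings.} We record a barcode by its multiplicity function $\nu$, and $\nu(A)$ is the number of its bars in a set $A$ of intervals. An $\varepsilon$-\textbf{matching} is a partial matching that covers all bars longer than $2\varepsilon$ and moves endpoints by at most $\varepsilon$. Finitely presented modules are $\varepsilon$-interleaved iff their barcodes are $\varepsilon$-matched \citep[Theorem~3.5]{bl}, so a finite distance between them is attained. Let $A^\varepsilon$ be the set of intervals whose endpoints are within $\varepsilon$ of those of a member of $A$. Then $\nu$ and $\nu'$ are $\varepsilon$-matched iff
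\begin{equation}\label{eq:hall}
\nu(A)\le\nu'(A^\varepsilon)\quad\text{and}\quad\nu'(A)\le\nu(A^\varepsilon)
\end{equation}
for all sets $A$ of intervals longer than $2\varepsilon$. Indeed, Hall's theorem gives a matching that covers the long bars of either side, and the Mendelsohn--Dulmage theorem combines the two.

\textbf{Discrepancies.} For $J:\A\to\B$, $F:\A\to\Pers$ and $G:\B\to\Pers$ put, following \citet{melodia},
\[
\Comp_J(F,G)=\sup_b d_I\bigl((\Lan_JF)(b),G(b)\bigr),\qquad
\Comp^\nat_J(F,G)=d_I(\Lan_JF,G).
\]
The first number is at most the second, and $F$ is \textbf{Kan-transferable} to $G$ if $\Lan_JF\cong G$. The extension is left adjoint to restriction along $J$. It is computed at each scale, so it commutes with shifts and transition morphisms. The definition of $\Comp_J$ also makes sense in a \textbf{separated target}, which is a cocomplete category with an extended metric on a set of isomorphism classes containing the values of $\Lan_JF$ and $G$.

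Let $\B_J$ be the full subcategory of the objects of $\B$ that receive a morphism from some $Ja$. No morphism leaves $\B_J$. If all targets are admitted at once, the zero set is governed by this subcategory.

\begin{proposition}\label{prop:all}
Let $J$ be a functor between small categories. The implication from $\Comp_J(F,G)=0$ to $\Lan_JF\cong G$ holds for all $F,G$ in every separated target iff $\B_J$ is equivalent to a discrete category.
\end{proposition}

\begin{proof}
~\begin{steps}
\item \textbf{Sufficiency.} Let $L=\Lan_JF$ and $L(b)\cong G(b)$ for all $b$. Choose an isomorphism at one object in each component of $\B_J$ and transport it along the unique isomorphisms to the other objects. Outside $\B_J$ the object $L(b)$ is an empty colimit, hence initial, so the remaining naturality squares commute.
\item \textbf{Necessity.} Let $\kappa$ be an infinite cardinal that bounds the sizes of $\A$ and $\B$, and take the vector spaces of dimension at most $\kappa$ with the discrete metric. Let $F$ be the sum of $\kappa$ copies of $\bigoplus_a\K[\A(a,-)]$. Its extension has dimension $\kappa$ on $\B_J$ and $0$ elsewhere. The same holds for the constant functor of dimension $\kappa$ on $\B_J$, extended by zero, and for the sum of $\kappa$ copies of $\bigoplus_{b\in\B_J}\K[\B(b,-)]$. So these two functors are isomorphic. Hence every $\B(b,-)$ with $b\in\B_J$ inverts the morphisms of $\B_J$ and identifies parallel ones. By the Yoneda lemma these morphisms are invertible and parallel ones are equal.\qedhere
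\end{steps}
\end{proof}

For persistence modules the answer is finer. In the rest of this section $\A$ and $\B$ are finite. Let $\Irr$ be a set of representatives of the simple functors $\B\to\Vect_\K$. These are the simple modules of the category algebra, so they are finite in number and finite-dimensional. The \textbf{dimension vector} of a functor $S$ is $\dv S=(\dim S(b))_b$.

\begin{lemma}\label{lem:semisimple}
Let $X,Y:\B\to\Pers$ be finitely presented, with $X_t$ and $Y_t$ semisimple for all $t$.
\begin{enumerate}
\item \textbf{Decomposition.} There are barcodes $\nu^X_S$ with $X\cong\bigoplus_{S\in\Irr}\bigoplus_I(S\otimes\K_I)^{\nu^X_S(I)}$. They are determined by the isomorphism classes of the images of the maps $X_{s\le t}$. The barcode of $X(b)$ is $\nu^X_b=\sum_S\dim S(b)\,\nu^X_S$.
\item \textbf{Isometry.} The diagrams are $\varepsilon$-interleaved iff $\nu^X_S$ and $\nu^Y_S$ are $\varepsilon$-matched for every $S$.
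\end{enumerate}
If $X_t$ is semisimple only for $t$ in a subset $\Omega\subseteq\R$, then (1) holds for the restriction to $\Omega$.
\end{lemma}

\begin{proof}
~\begin{steps}
\item \textbf{Decomposition.} The diagram changes at finitely many scales, so it amounts to a finite sequence of semisimple functors, and so does its restriction to $\Omega$. The sequence splits into isotypic parts. The functor $\Hom(S,-)$ identifies the part of type $S$ with a sequence of finite-dimensional spaces over the division ring $\End(S)$. Gaussian elimination decomposes it into intervals as over a field, and the multiplicities follow from the ranks by inclusion--exclusion.
\item \textbf{Isometry.} Matchings give an interleaving summand by summand. Conversely, $\Hom(S,-)$ turns an interleaving into one of modules with the barcodes $e\nu^X_S$ and $e\nu^Y_S$, where $e=\dim\End(S)$. The factor $e$ cancels in \eqref{eq:hall}.\qedhere
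\end{steps}
\end{proof}

\begin{definition}\label{def:modulus}
The \textbf{modulus} $\omega_J(r)$ is the supremum of $\Comp^\nat_J(F,G)$ over all finitely presented $F,G$ with $\Comp_J(F,G)\le1$ for which the modules $(\Lan_JF)(b)$ and $G(b)$ have at most $r$ bars in total.
\end{definition}

By rescaling, $\omega_J(r)$ is the best factor in a bound of $\Comp_J^\nat$ by $\Comp_J$ on such pairs. To determine it, put
\[
\Gamma=\bigoplus_a\K[\A(a,-)],\qquad
\Pi=\Lan_J\Gamma=\bigoplus_a\K[\B(Ja,-)],\qquad
\Irr_J=\{S\in\Irr\mid SJ\ne0\}.
\]
Write $S'\preceq S$ if $S'J$ is a direct summand of a finite sum of copies of $SJ$. Let $B_S$ be the set of objects $b$ such that every $S'\in\Irr_J$ with $S'(b)\ne0$ satisfies $S'\preceq S$. We consider three conditions.
\begin{enumerate}[label=(C\arabic*)]
\item The functor $\Pi$ is semisimple, and the only integer relation $\sum_{S\in\Irr}z_S\dv S=0$ with $z_S\ge0$ for all $S\notin\Irr_J$ is the trivial one.
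\item For every $S\in\Irr$, the restriction of $\dv S$ to $B_S$ is not in the rational span of the restrictions of the $\dv S'$ with $S'\in\Irr_J\setminus\{S\}$.
\item For every $S\in\Irr$ there is an object $b$ with $S(b)\ne0$ and $S'(b)=0$ for all $S'\in\Irr_J\setminus\{S\}$.
\end{enumerate}
An object as in (C3) lies in $B_S$, so (C3) implies (C2).

\begin{theorem}\label{thm:main}
Let $J:\A\to\B$ be a functor between finite categories. Exactly one of the following cases occurs.
\begin{enumerate}
\item \textbf{Bounded.} (C1) and (C3) hold, and $\omega_J(r)\le5$ for all $r$.
\item \textbf{Logarithmic.} (C1) and (C2) hold, (C3) fails, and $\omega_J(r)=\Theta(\log r)$.
\item \textbf{Linear.} (C1) holds, (C2) fails, and $\omega_J(r)=\Theta(r)$, with $\omega_J(r)\le2r$.
\item \textbf{Infinite.} (C1) fails, and there are finitely presented $F,G$ with $\Comp_J(F,G)=0$ and $\Comp^\nat_J(F,G)=\infty$.
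\end{enumerate}
The implied constants depend only on $J$ and $\K$. A vanishing discrepancy implies Kan-transferability for all finitely presented $F,G$ iff (C1) holds.
\end{theorem}

\begin{proof}
Write $L=\Lan_JF$.
\begin{steps}
\item \textbf{Failure of (C1).} We find $e\ge1$ and a functor $Q\not\cong\Pi^e$ with $\dv Q=\dv\Pi^e$. If $\Pi$ is not semisimple, let $e=1$ and let $Q$ be the sum of its composition factors. Otherwise the simple summands of $\Pi$ are the members of $\Irr_J$, because $\Hom(\Pi,S)=\bigoplus_aS(Ja)$. We then take a nontrivial relation $z$ as in (C1) and add it to the multiplicities of $\Pi^e$, which stay nonnegative for large $e$. Now $F=\Gamma^e\otimes\K_{[0,\infty)}$ and $G=Q\otimes\K_{[0,\infty)}$ have discrepancy $0$. An interleaving would give a monomorphism $\Pi^e\to Q$, hence an isomorphism. This proves (4), and we assume (C1) from now on.

\item \textbf{The Extension Is Semisimple.} Each $F_t$ is a quotient of a power of $\Gamma$, so $L_t$ is a quotient of a power of $\Pi$. It is therefore a sum of members of $\Irr_J$. These are projective, being summands of $\Pi$, and the union of their supports is $\B_J$. For $S\notin\Irr_J$ the set $B_S$ is thus the complement of $\B_J$, and both (C2) and (C3) say of such an $S$ that it is nonzero somewhere outside $\B_J$.

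\item \textbf{The Zero Set and the Linear Upper Bound.} Let $\varepsilon=\Comp_J(F,G)<\infty$ and choose an $\varepsilon$-matching at every object. Let $\Omega\subseteq\R$ be the complement of the union of all unmatched bars and all symmetric differences of matched bars. The removed set has measure at most $2r\varepsilon$, and $L(b)|_\Omega\cong G(b)|_\Omega$ for every $b$.

For $t\in\Omega$, the composition multiplicities of $G_t$ minus those of $L_t$ form a relation as in (C1), so they vanish. All composition factors of $G_t$ are then projective, and $G_t$ is semisimple. For $s\le t$ in $\Omega$ the images of $L_{s\le t}$ and $G_{s\le t}$ are sums of members of $\Irr_J$ with equal dimension vectors, so they are isomorphic by (C1). Lemma~\ref{lem:semisimple} gives an isomorphism of diagrams $\theta:L|_\Omega\to G|_\Omega$. If $\varepsilon=0$, then $\Omega=\R$, which with the first step proves the last sentence of the theorem.

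For $\delta>2r\varepsilon$ every interval $[t,t+\delta]$ contains some $s\in\Omega$. The map $G_{s\le t+\delta}\,\theta_s\,L_{t\le s}$ does not depend on $s$ and is natural in $t$, by the naturality of $\theta$. Together with the maps built likewise from $\theta^{-1}$, these maps form a $\delta$-interleaving. Hence $\omega_J(r)\le2r$.

\item \textbf{The Linear Lower Bound.} Let (C2) fail at $S$. There are integers $z_{S'}$ for $S'\in\Irr_J\cup\{S\}$, with $z_S>0$, such that $v=\sum z_{S'}\dv S'$ vanishes on $B_S$. Put $X=\bigoplus_{S'\in\Irr_J}S'J$, and let the components of $\alpha:X\to X'=(SJ)^n$ be a basis of $\Hom(X,SJ)$. Let $Y=\ker\Lan_J\alpha$. By semisimplicity and adjunction,
\[
\Hom(Y,S')\cong\coker\bigl(\Hom(X',S'J)\to\Hom(X,S'J)\bigr).
\]
This is zero for $S'=S$. It is nonzero for $S'\in\Irr_J$ with $S'\not\preceq S$, since a factorisation of the projection $X\to S'J$ through $\alpha$ would make $S'J$ a summand of $X'$. So $Y$ has no summand $S$, and $Y(b)\ne0$ for $b\notin B_S$. After replacing $\alpha$ by a sum of copies, $\dim Y(b)\ge|v(b)|$ for all $b$.

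For $0\le j<k$ put $I_j=[j,2k-j)$. Let $F^j$ be $0$ before $I_j$, $X$ on $I_j$ and $X'$ afterwards, with the transition $\alpha$. Its extension is the sum of $Y\otimes\K_{I_j}$ and a diagram with only infinite bars. For a large fixed $e$ let $Q$ be semisimple with the multiplicities of $\Pi^e$ plus $z$, and put
\[
F=(\Gamma^e\otimes\K_{I_0})\oplus\bigoplus_{j=1}^{k-1}F^j,\qquad
G=(Q\otimes\K_{I_0})\oplus\bigoplus_{j=1}^{k-1}\Lan_JF^j.
\]
The barcodes of $L(b)$ and $G(b)$ differ only by $|v(b)|$ copies of $I_0$. For $j<k-1$, match $|v(b)|$ copies of $I_j$ in the larger barcode to copies of $I_{j+1}$ in the smaller one, and leave as many copies of $I_{k-1}$ unmatched. With the other bars matched to themselves, this is a $1$-matching. On the other hand $\nu^G_S(I_0)>\nu^L_S(I_0)$, and $\nu^L_S$ has no finite bar other than $I_0$. So $d_I(L,G)\ge k$ by Lemma~\ref{lem:semisimple}. There are $O(k)$ bars, which proves (3). We assume (C2) from now on.

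\item \textbf{Reduction to a Semisimple Observation.} Let $\Comp_J(F,G)\le1$, and let $G'_t\subseteq G_t$ be the sum of the simple subfunctors of types in $\Irr_J$. This defines a finitely presented subdiagram $G'$. For $S\in\Irr_J$ the functor $\Hom(S,-)$ is exact and takes the same value on $G'_t$ and $G_t$, so $S$ is not a composition factor of $G_t/G'_t$. Outside $\B_J$ we have $L(b)=0$, so $\tau_2$ vanishes on $G(b)$. At each scale the image of $\tau_2$ on $G/G'$ therefore vanishes outside $\B_J$ and has no composition factor in $\Irr_J$. By (C2) and the second step it is zero.

Thus $\tau_2$ maps $G$ into $\Sigma_2G'$. It follows that $d_I(G,G')\le2$ and that $\nu_b^L$ and $\nu_b^{G'}$ are $3$-matched for every $b$. Moreover $G'(b)$ has at most as many bars as $G(b)$ \citep[Theorem~4.2]{bl}.

\item \textbf{The Constant Bound.} Under (C3), each $S\in\Irr_J$ has an object $b$ with $\nu_b=\dim S(b)\,\nu_S$ for both $L$ and $G'$. By \eqref{eq:hall} and Lemma~\ref{lem:semisimple}, $d_I(L,G')\le3$. Hence $d_I(L,G)\le5$, which is (1).

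\item \textbf{The Logarithmic Upper Bound.} Fix $S\in\Irr_J$. By (C2) there are rational numbers $\gamma_b$ such that $\nu_S=\sum_{b\in B_S}\gamma_b\nu_b$ for both $L$ and $G'$. The persistence module
\[
t\mapsto\Hom(F_t,SJ)^*\cong\Hom(L_t,S)^*
\]
has the barcode $\dim\End(S)\,\nu_S^L$. If $S'\preceq S$, the corresponding module for $S'$ is a summand of a fixed power of this one. Hence there is a constant $C\ge1$, independent of $F$, with
\begin{equation}\label{eq:dominate}
\sum_{b\in B_S}|\gamma_b|\,\nu_b^L(I)\le C\,\nu_S^L(I)\qquad\text{for every interval }I.
\end{equation}
We take one $C$ for all $S$. Let $k$ be the least positive even integer with $(1+1/C)^{k/2}>r$, and let $A$ be a set of intervals longer than $6k$. Put $A_j=A^{3j}$, $l_j=\nu^L_S(A_j)$ and $g_j=\nu^{G'}_S(A_j)$. For $0<j<k$ the intervals in $A_j$ are longer than $6$, so \eqref{eq:hall} gives $\nu_b^L(A_{j-1})\le\nu_b^{G'}(A_j)\le\nu_b^L(A_{j+1})$. The number $\nu_b^L(A_j)$ lies between the same bounds, and \eqref{eq:dominate} yields
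\[
|g_j-l_j|\le\sum_{b\in B_S}|\gamma_b|\,\nu_b^L(A_{j+1}\setminus A_{j-1})\le C\,(l_{j+1}-l_{j-1}).
\]
If $g_0>l_k$, the integers $x_j=g_0-l_j$ lie in $[1,r]$ for $0\le j\le k$ and satisfy
\[
x_{j+1}\le g_j-l_j\le C(x_{j-1}-x_{j+1}).
\]
So $x_{j-1}\ge(1+1/C)x_{j+1}$, and $x_0>r$, a contradiction. If $l_0>g_k$, the integers $x_j=l_j-g_k\in[1,r]$ satisfy $x_{j-1}\le l_j-g_j\le C(x_{j+1}-x_{j-1})$, and $x_k>r$, again a contradiction. So \eqref{eq:hall} holds for $\nu_S^L$ and $\nu_S^{G'}$ with $\varepsilon=3k$. By Lemma~\ref{lem:semisimple}, $d_I(L,G)\le3k+2=O(\log r)$.

\item \textbf{The Logarithmic Lower Bound.} Let (C3) fail at $S$. Then $S\in\Irr_J$ by the second step. Write $\Pi=S^e\oplus\Pi'$ with no summand $S$ in $\Pi'$. Since $\Pi'(b)\ne0$ whenever $S(b)\ne0$, some integer $q\ge2$ has $\dv\Pi\le q\dv\Pi'$. Let $M$ have only infinite bars, born at the scales $1,\dots,k$, such that $n_j=q^{k-1-j}$ of them are born after $j$ for $0\le j<k$. Put $n_k=0$ and
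\[
F=\Gamma\otimes M,\qquad G=(\Pi'\otimes M)\oplus\bigl(S^e\otimes\K_{[0,\infty)}^{\,n_0}\bigr).
\]
The modules $L(b)$ and $G(b)$ have equally many bars. The numbers born after $j$ are $n_j\dim\Pi(b)$ and $n_j\dim\Pi'(b)$, and
\[
n_{j+1}\dim\Pi(b)\le n_j\dim\Pi'(b)\le n_j\dim\Pi(b).
\]
So matching the bars in order of birth moves each by at most $1$. But $\nu_S^L$ has a bar born at $k$, while all bars of $\nu_S^G$ are born at $0$. Hence $d_I(L,G)\ge k$ with $O(q^k)$ bars, which completes (2).\qedhere
\end{steps}
\end{proof}

\begin{example}
All four cases occur when $\A=\mathbf 1$ and $J$ selects one of two objects.
\begin{enumerate}
\item \textbf{An Arrow.} For $\B=(0\to1)$ the simple functors have the dimension vectors $(1,0)$ and $(0,1)$. Selecting $1$ gives the bounded case. Selecting $0$ gives $\Pi=(\id:\K\to\K)$, which is not semisimple, and so the infinite case.
\item \textbf{A Retract.} Let $\B$ be generated by $s:0\to1$ and $p:1\to0$ with $ps=\id_0$. Every functor is a sum of copies of two simple functors $S_1,S_2$ with the dimension vectors $(1,1)$ and $(0,1)$. So (C1) holds, and (C3) fails at $S_2$. Selecting $1$ gives $S_1J\cong S_2J$, so both sets $B_S$ contain both objects and the modulus is logarithmic. Selecting $0$ gives $B_{S_2}=\varnothing$, and the modulus is linear.
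\end{enumerate}
\end{example}

Discrete target tasks lie in the bounded case, and there the two discrepancies are equal \citep[Proposition~3.7]{melodia}. For a poset $\B$ the simple functors are concentrated at single objects, so the case is bounded if every $Ja$ is maximal and infinite otherwise.

\section{The Distance to an Exact Transfer}\label{sec:defect}

In the infinite case the objectwise discrepancy gives no upper bound on the functorial one. In applications, however, the source often comes with a comparison to the observation, for instance by inclusions of data. This comparison gives a certificate for every $J$.

\begin{definition}
Let $J:\A\to\B$ be a functor between small categories. A \textbf{transfer} along $J$ is a triple $X=(F,G,\xi)$ of diagrams in $\Pers$ and a natural transformation $\xi:F\Rightarrow GJ$. A morphism $X\to X'$ is a pair $\alpha:F\Rightarrow F'$, $\beta:G\Rightarrow G'$ with $\beta J\circ\xi=\xi'\circ\alpha$. Shifts and transition morphisms act on both components, which defines $d_I$ for transfers. A transfer is \textbf{exact} if the adjoint $\bar\xi:\Lan_JF\Rightarrow G$ is an isomorphism. The \textbf{reference} of $X$ is the exact transfer $X^\circ=(F,\Lan_JF,\eta)$, where $\eta$ is the unit. The \textbf{delay} $\rho(\chi)$ of a morphism $\chi:M\to N$ of modules or diagrams is the infimum of the $\delta\ge0$ for which some $h:N\to\Sigma_\delta M$ has $h\chi=\tau_\delta$ and $\chi h=\tau_\delta$.
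\end{definition}

For a finitely presented module let $\ell(M)\in[0,\infty]$ be the length of its longest bar, with $\ell(0)=0$. Then $\ell(M)\le\delta$ iff $\tau_\delta$ vanishes on $M$. So $\ell$ does not increase on subquotients and is subadditive on short exact sequences.

\begin{lemma}\label{lem:inverse}
Every morphism $\chi:M\to N$ of finitely presented modules has the delay $\rho(\chi)=\max\{\ell(\ker\chi),\ell(\coker\chi)\}$.
\end{lemma}

\begin{proof}
If $h$ exists, then $\tau_\delta$ vanishes on the kernel and the cokernel. Conversely, assume that it vanishes on both. Choose an epimorphism $\pi:E\to N$ from a finite sum of modules $\K_{[x,\infty)}$. The submodule $E'=\pi^{-1}(\im\chi)$ is finitely presented with injective structure maps, so it is again such a sum. Lifting its generators gives $\sigma:E'\to M$ with $\chi\sigma=\pi|_{E'}$. Every $x\in E_t$ has $\tau_\delta x\in E'_{t+\delta}$, and we put $h(\pi x)=\sigma\tau_\delta x$. If $\pi x=0$, then $x\in E'_t$ and $\sigma x\in\ker\chi$, so $\sigma\tau_\delta x=0$. Thus $h$ is a well-defined morphism, and $\chi h=\tau_\delta$. For $y\in M_t$ choose $x\in E'_t$ with $\pi x=\chi y$. Then $y-\sigma x\in\ker\chi$, so $h\chi y=\tau_\delta\sigma x=\tau_\delta y$.
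\end{proof}

\begin{theorem}\label{thm:defect}
Let $X=(F,G,\xi)$ be a transfer along a functor between small categories.
\begin{enumerate}
\item \textbf{Loss.} The infimum of $d_I(X,X')$ over all exact transfers $X'$ equals $\rho(\bar\xi)/2$.
\item \textbf{Reference.} One has $\rho(\bar\xi)/2\le d_I(X,X^\circ)\le\rho(\bar\xi)$ and $\Comp_J^\nat(F,G)\le d_I(X,X^\circ)$.
\end{enumerate}
\end{theorem}

\begin{proof}
~\begin{steps}
\item \textbf{An Interleaving Gives an Inverse.} Let $(\alpha,\beta):X\to\Sigma_\varepsilon X'$ and $(\alpha',\beta'):X'\to\Sigma_\varepsilon X$ be an interleaving with $X'$ exact. By adjunction $\beta\bar\xi=\bar\xi'\Lan_J\alpha$ and $\beta'\bar\xi'=\bar\xi\Lan_J\alpha'$. So $h=(\Lan_J\alpha')(\bar\xi')^{-1}\beta$ satisfies $h\bar\xi=\Lan_J(\alpha'\alpha)=\tau_{2\varepsilon}$ and $\bar\xi h=\beta'\beta=\tau_{2\varepsilon}$. Hence $\rho(\bar\xi)\le2\varepsilon$, which gives both lower bounds.
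\item \textbf{An Inverse Gives Two Interleavings.} Let $h$ invert $\bar\xi$ with delay $\delta$. The pair $f=(\id,\bar\xi)$ is a morphism $X^\circ\to X$. The pair $g=(\tau_\delta,h)$ is a morphism $X\to\Sigma_\delta X^\circ$, since $hJ\circ\xi=(h\bar\xi)J\circ\eta=\eta\circ\tau_\delta$. Both composites of $f$ and $g$ are $\tau_\delta$. So $(\tau_\delta f,g)$ is a $\delta$-interleaving of $X^\circ$ and $X$, and $(\Sigma_{\delta/2}f,g)$ is a $\delta/2$-interleaving of the exact transfer $\Sigma_{\delta/2}X^\circ$ and $X$. Finally, the second components of an interleaving of $X^\circ$ and $X$ interleave $\Lan_JF$ and $G$.\qedhere
\end{steps}
\end{proof}

As a distance to a fixed class, $\rho(\bar\xi)/2$ is $1$-Lipschitz in the transfer. For $\B=\mathbf 1$ and finitely presented modules, Lemma~\ref{lem:inverse} reads it off two barcodes.

\section{Gluing Any Number of Sets}\label{sec:gluing}

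We use the setting of \citet[Section~5]{melodia}. Let $P$ be a finite metric space and $T\ge0$. For $U\subseteq P$ let $\PH^T_n(U)_t$ be the homology in degree $n$ of the Vietoris--Rips complex of $U$ at the scale $\min\{t,T\}$. Subsets $U_1,\dots,U_m$ form a $T$-\textbf{Lebesgue cover} if every nonempty subset of diameter at most $T$ lies in one of them. Put $U_\sigma=\bigcap_{i\in\sigma}U_i$. The category $\A_m$ consists of the spans $u_i\leftarrow u_{ij}\to u_j$ for $i<j$, and $F_n$ sends $u_\sigma$ to $\PH_n^T(U_\sigma)$. The inclusions into $P$ define a transfer $X_n$ along $J_m:\A_m\to\mathbf 1$, with the adjoint
\[
\chi_n:(\Lan_{J_m}F_n)(\bullet)\to\PH_n^T(P).
\]
We study three numbers,
\begin{gather*}
c_n=d_I\bigl((\Lan_{J_m}F_n)(\bullet),\PH_n^T(P)\bigr),\qquad c_n^\nat=d_I(X_n,X_n^\circ),\\
\lambda_n=\max\{\ell(\ker\chi_n),\ell(\coker\chi_n)\}.
\end{gather*}
For $m=2$ the first is the distance in Melodia's Theorem~5.6. A transfer along $J_m$ is the same as a diagram on $\A_m$ with a terminal object $\bullet$ adjoined, and $X_n^\circ$ is the extension of $F_n$ to that category. So $c_n$ and $c_n^\nat$ are the objectwise and the functorial discrepancy of the change of task that adds the whole to its parts.

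Let $E_{p,q}$ be the homology in degree $p$ of the \v Cech complex $p\mapsto\bigoplus_{|\sigma|=p+1}\PH_q^T(U_\sigma)$. These modules depend only on the homology diagram of the parts and their intersections. They form the second page of the Mayer--Vietoris spectral sequence, which is natural in the scale and converges to $\PH^T_{p+q}(P)$, because the complexes of the $U_i$ cover that of $P$ (\citealp[Section~VII.4]{brown}; \citealp{govc}). The term $E_{0,n}$ is $(\Lan_{J_m}F_n)(\bullet)$, and $\chi_n$ is the edge morphism. For $m=2$ the term $E_{1,n-1}$ is the kernel in Theorem~5.6.

Our examples are simplicial complexes. A variant of barycentric subdivision turns them into metric spaces.

\begin{lemma}\label{lem:realise}
Let $K^1_\bullet,\dots,K^m_\bullet$ be filtrations by subcomplexes of a finite simplicial complex, in which each simplex of $K^i_\bullet$ is present from a scale in a finite set $\Lambda\subseteq[0,\infty)$ on. Put $K_t=\bigcup_iK^i_t$ and $K_t^\sigma=\bigcap_{i\in\sigma}K^i_t$. There is a finite metric space with a $T$-Lebesgue cover whose homology diagram in every degree $n\ge1$ is, up to a common translation of scales, that of the $K^\sigma_\bullet$ and $K_\bullet$. The modules $E_{p,q}$ with $(p,q)\ne(0,0)$ agree as well. The construction takes polynomial time and gives integer distances if $\Lambda\subseteq\mathbb Z$.
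\end{lemma}

\begin{proof}
~\begin{steps}
\item \textbf{The Space.} Let $P$ consist of the pairs $(x,s)$ with $s\in\Lambda$ and $x$ a simplex of $K_s$, and let $U_i$ consist of those with $x\in K^i_s$. Put $(x,s)\le(x',s')$ if $x\subseteq x'$ and $s\ge s'$. With $H=1+\max\Lambda$, give distinct points the distance $H+\max\{s,s'\}$ if they are comparable and $2H$ otherwise. This is a metric, as all nonzero distances lie in $[H,2H]$. Let $T=2H-1$. A set of diameter at most $T$ is a chain, and it lies in every $U_i$ that contains its maximum.
\item \textbf{The Homology.} At the scale $H+t\ge0$ the complex of $U_\sigma$ is the order complex of $\{(x,s)\in U_\sigma\mid s\le t\}$ together with isolated points. The projection $(x,s)\mapsto x$ to the face poset of $K^\sigma_t$ is natural in $\sigma$ and $t$. If these posets are nonempty, it has the section $x\mapsto(x,s_t)$, where $s_t=\max\{s\in\Lambda\mid s\le t\}$. Since $(x,s_t)\le(x,s)$, it is a homotopy equivalence. The same holds for $P$. An isolated point adds to the row $q=0$ the chain complex of the simplex on the sets that contain it, so it changes only $E_{0,0}$.\qedhere
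\end{steps}
\end{proof}

\begin{theorem}\label{thm:gluing}
Let $U_1,\dots,U_m$ be a $T$-Lebesgue cover of a finite metric space $P$, and let $n\ge0$.
\begin{enumerate}
\item \textbf{Loss.} The distance from $X_n$ to the exact transfers is $\lambda_n/2$, and
\[
\lambda_n/2\le c_n^\nat\le\lambda_n,\qquad c_n\le c_n^\nat.
\]
So $c_n^\nat=0$ iff $\chi_n$ is an isomorphism, and $c_n^\nat<\infty$ iff it is one at the scale $T$.
\item \textbf{Bound from the Source.} One has
\begin{equation}\label{eq:source}
\ell(\coker\chi_n)\le\sum_{p=1}^n\ell(E_{p,n-p}),\qquad
\ell(\ker\chi_n)\le\sum_{p=2}^{n+1}\ell(E_{p,n+1-p}).
\end{equation}
For $n\ge1$ and any finite nonnegative values of the $2n$ summands, some cover by $n+3$ sets has these values and attains both bounds.
\item \textbf{No Triple Overlaps.} If no point lies in three sets, then $\chi_n$ is a monomorphism with cokernel $E_{1,n-1}$. If moreover $\PH_n^T(P)$ has at most $r$ bars, where $r\ge1$, then
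\[
\frac{\lambda_n}{2r}\le c_n\le\lambda_n.
\]
For all $n,r\ge1$ each bound is attained by a two-set cover with $0<\lambda_n<\infty$.
\item \textbf{Triple Overlaps.} For $n\ge1$, every finite simplicial complex of dimension at least two is the nerve of a $T$-Lebesgue cover, for some $P$ and $T$, with $c_n=0$ and $c_n^\nat=\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
~\begin{steps}
\item \textbf{Loss.} Apply Theorem~\ref{thm:defect} and Lemma~\ref{lem:inverse}. The kernel and the cokernel are constant from $T$ on, so $\lambda_n<\infty$ iff both vanish at $T$.

\item \textbf{The Spectral Sequence.} The cokernel of the edge morphism has a filtration with the quotients $E^\infty_{p,n-p}$ for $1\le p\le n$. Its kernel has a filtration whose quotients are the images of the differentials $E^p_{p,n+1-p}\to E^p_{0,n}$ for $2\le p\le n+1$. These are subquotients of $E_{p,n-p}$ and $E_{p,n+1-p}$, which gives \eqref{eq:source}. Without triple overlaps the columns $p\ge2$ vanish, so the kernel is zero and the cokernel is $E_{1,n-1}$.

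\item \textbf{The Bounds in (3).} The upper bound is part of (1). Write $\chi_n:M\to N$, assume $c_n<\infty$ and take a $c_n$-matching. Each bar of $N$ exceeds its partner, or the empty set if it has none, by a set of measure at most $2c_n$. Since $\chi_n$ is injective,
\[
\lambda_n\le\int_\R\dim(\coker\chi_n)_t\,dt=\int_\R(\dim N_t-\dim M_t)\,dt\le2rc_n.
\]

\item \textbf{Covers of a Sphere.} By Lemma~\ref{lem:realise} it suffices to construct filtered complexes, whose parts we number from $0$. Let $d\ge1$, let $\Delta$ be the simplex on $0,\dots,d+1$ and let $\Phi_i$ be its facet opposite to $i$. For $0\le p\le d$, \textbf{stage} $p$ is the cover of $\partial\Delta\cong S^d$ by
\[
K^i=\Phi_i\quad(i<p),\qquad K^i=\Phi_i\cup\dots\cup\Phi_{d+1}\quad(p\le i\le d+1).
\]
The sets grow as $p$ decreases. A set $K^j$ contained in another set $K^i$ can be discarded without changing the $E_{p,q}$. Indeed, the terms whose index contains $j$ form a quotient complex, and pairing $\sigma$ with $\sigma\cup\{i\}$ shows that it is the cone of an identity. So only $K^0,\dots,K^p$ matter at stage $p$.

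For $p\ge1$, the intersection of a nonempty proper subfamily of these sets is a simplex if $K^p$ is omitted, and otherwise a cone with apex $j$ for any omitted $j<p$. The intersection of all of them is the boundary of the simplex on $p,\dots,d+1$, a sphere $S^{d-p}$. So the second page at stage $p$ is $\K$ in the positions $(0,0)$ and $(p,d-p)$ and zero elsewhere. This also holds for $p=0$, where $K^0$ is the whole sphere.

\item \textbf{Covers of a Ball.} Take $d=n+1\ge2$ and delete the open facet $\Phi_0$. For $p\ge1$ this replaces $K^0$ by the sphere $\partial\Phi_0\cong S^n$ and changes no other set or intersection. The union becomes a ball. At a stage $p\ge2$ the second page is $\K$ in the positions $(0,0)$, $(0,n)$ and $(p,n+1-p)$ and zero elsewhere. At stage $1$ the set $K^1$ is the whole ball, and only $(0,0)$ remains.

\item \textbf{Equality in \eqref{eq:source}.} Let $a_p$ and $b_p$ be the prescribed values of $\ell(E_{p,n-p})$ and $\ell(E_{p,n+1-p})$. Starting at the scale $0$, run the sphere $S^n$ through the stages $p=n,\dots,1$ with the durations $a_p$ and leave it at stage $0$. Its homology in degree $n$ is $\K_{[0,\infty)}$, and the cokernel of $\chi_n$ is one bar of length $\sum a_p$. Run the ball through the stages $p=n+1,\dots,2$ with the durations $b_p$ and leave it at stage $1$. The class of the fixed sphere $K^0$ spans a bar of $\ker\chi_n$ of length $\sum b_p$. By the previous two steps the disjoint union has the prescribed values, which completes (2).

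\item \textbf{Equality in (3).} Keep only the sets $K^0,K^1$ of the sphere $S^n$. Take $r$ copies at stage $1$ on $[0,1)$ and at stage $0$ afterwards. Then $\chi_n$ is the inclusion $\K_{[1,\infty)}^r\subseteq\K_{[0,\infty)}^r$, and $c_n=\lambda_n=1$. For the other bound take one copy at stage $1$ from the scale $0$ on, and enlarge $K^0$ to $\Delta$ at the scale $2r$. For $0<j<r$ add to $K^0$ a disjoint $n$-sphere, born at $j$ and filled at $2r-j$. The whole has the bars $[j,2r-j)$ for $0\le j<r$, and the extension has those with $j\ge1$. So $\lambda_n=2r$, and matching each bar to the next gives $c_n\le1$.

\item \textbf{Cancellation.} Take the disjoint union of the sphere $S^n$ at stage $1$, with the sets $K^0,K^1$, and the ball at stage $2$, with the sets $K^0,K^1,K^2$, both constant from the scale $0$ on. The extension is $\K_{[0,\infty)}$ and comes from the ball. The homology of the whole is $\K_{[0,\infty)}$ and comes from the sphere. So $c_n=0$, while $\chi_n=0$ and $c_n^\nat=\infty$. To obtain a prescribed nerve, index the three sets by one of its triangles. Then add, for each simplex of the nerve, an isolated vertex that lies in exactly the sets indexed by that simplex.\qedhere
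\end{steps}
\end{proof}

Thus, in each positive degree, the implication from $c_n=0$ to exactness holds for all covers with a given nerve iff that nerve has dimension at most one. Even then $c_n$ can be smaller than $\lambda_n$ by the factor $2r$, whereas $c_n^\nat$ is never smaller by more than a factor $2$.

\section{The Factor Two Is Optimal}\label{sec:hard}

For a fixed degree and a fixed finite field, $\lambda_n$ can be computed in polynomial time. The modules change at no more than $|P|^2$ scales, and Gaussian elimination gives the ranks of the structure maps of the kernel and the cokernel. By Theorem~\ref{thm:gluing} the result lies in $[c_n^\nat,2c_n^\nat]$. We show that this guarantee cannot be improved.

A \textbf{pattern} consists of disjoint nonempty finite sets $V,W$ of equal size and pairs $(x_i,y_i)\in(V\times W)\cup(W\times V)$ for $1\le i\le k$. Put $Z=V\cup W$. A \textbf{solution} is a linear involution $g$ of $\K^Z$ that exchanges $\K^V$ and $\K^W$ and has the entries $g_{y_ix_i}=0$ for all $i$. This is the same as a pair of mutually inverse matrices with prescribed zero entries. Over every fixed finite field, deciding whether such a pair exists is NP-complete \citep[Theorem~5]{bbk}.

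\begin{theorem}\label{thm:hard}
From a pattern one can construct in polynomial time a finite metric space with integer distances and a two-set $T$-Lebesgue cover such that, over every field,
\[
\lambda_1=2,\qquad c_1^\nat=\begin{cases}1&\text{if the pattern has a solution,}\\2&\text{otherwise.}\end{cases}
\]
So both bounds on $c_1^\nat$ in Theorem~\ref{thm:gluing} are attained. Over a fixed finite field it is NP-hard to approximate $c_1^\nat$ within any factor smaller than $2$.
\end{theorem}

\begin{proof}
~\begin{steps}
\item \textbf{The Modules.} Put $\theta=10(k+1)$. For $0\le i\le k$ let $M^i$ be the sum of interval modules with generators $e_{i,z}$ for $z\in Z$, all of which die at $2\theta-10i\ge\theta+10$. For $i\ge1$ they are born at $10i$. The generator $e_{0,z}$ is born at $2$ if $z\in V$ and at $1$ if $z\in W$. Put $M=\bigoplus_iM^i$. Let $N$ be defined in the same way, except that $e_{0,z}$ is born at $0$ for $z\in V$. The inclusion $\chi:M\to N$ has the cokernel $\K_{[0,2)}^{|V|}$.

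For $i\ge1$ put $w_i(x_i)=0$, $w_i(y_i)=2$ and $w_i(z)=1$ otherwise. Let $R$ have an infinite bar with a generator $f_{i,z}$ born at $\theta+w_i(z)$ for all $i\ge1$ and $z\in Z$. Define $u:R\to M$ by $f_{i,z}\mapsto e_{i,z}-e_{0,z}$.

\item \textbf{The Cover.} Let $K^1$ contain disjoint circles $C_{i,z}$, each added at the birth of $e_{i,z}$ in $M$ and coned off at its death. For $z\in V$, all of $C_{0,z}$ except one open edge is already added at the scale $0$. At the birth of $f_{i,z}$ attach a pair of pants along $C_{i,z}$ and $C_{0,z}$. Its third boundary circle $D_{i,z}$ is new, and we orient it so that $[D_{i,z}]=[C_{i,z}]-[C_{0,z}]$. Let $K^2$ consist of the circles $D_{i,z}$, added at the same scales, and of the closures of the exceptional edges, added at $0$. All pieces have triangulations of constant size.

Each pair of pants deformation retracts onto its two attaching circles and an arc between them. For fixed $z$ these arcs join the circles in a star, so they create no cycle. Hence $H_1(K^1)=M$ and $H_1(K^1\cup K^2)=N$, while $H_1(K^1\cap K^2)=H_1(K^2)=R$. Lemma~\ref{lem:realise} gives a cover whose source, up to translation, is the span $M\xleftarrow{u}R\xrightarrow{\id}R$. Its extension is $M$, and $\chi_1=\chi$. So $\lambda_1=2$ and $1\le c_1^\nat\le2$.

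\item \textbf{A Solution Gives an Interleaving.} For a solution $g$ use the formulas
\[
e_{i,z}\mapsto\sum_{z'}g_{z'z}e_{i,z'},\qquad f_{i,z}\mapsto\sum_{z'}g_{z'z}f_{i,z'}
\]
at all four objects and in both directions. They preserve deaths and delay births by at most $1$. For $R$ this holds because $w_i(z')\le w_i(z)+1$ unless $(z,z')=(x_i,y_i)$. For the map $N\to\Sigma_1M$ it holds because $g$ sends $V$, born at $0$, to $W$, born at $1$, and $W$ to $V$, born at $2$. The remaining cases are immediate. The maps commute with $u$ and $\chi$, and $g^2=\id$ makes them a $1$-interleaving.

\item \textbf{An Interleaving Is Given by One Matrix.} Let $\varphi:X_1^\circ\to\Sigma_\varepsilon X_1$ and $\psi:X_1\to\Sigma_\varepsilon X_1^\circ$ be an interleaving with $\varepsilon<2$. Its components at $u_1$ interleave $M$ with itself and preserve $\im u$. Every morphism $M^i\to\Sigma_\varepsilon M^j$ with $i\ne j$ is zero. For $j>i$ the target is zero at the births of $M^i$, and for $j<i$ its structure maps are injective up to and including the death of $M^i$. So the components act on $M^i$ by matrices $\varphi^i,\psi^i\in\End(\K^Z)$. These are mutually inverse, by the interleaving identity at the scale $\theta$.

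For $\theta\le t<\theta+10$ the space $(\im u)_t$ consists of the tuples $(v_0,\dots,v_k)$ with sum zero in which each $v_i$ with $i\ge1$ is supported on $\{z\mid\theta+w_i(z)\le t\}$. At $t=\theta+2$ it contains the tuple with an arbitrary $v$ in position $i$ and $-v$ in position $0$. The image of this tuple has sum zero, so $\varphi^i=\varphi^0$, and likewise $\psi^i=\psi^0$. At $t=\theta$ it contains $u(f_{i,x_i})$, whose image at the scale $\theta+\varepsilon$ has no coordinate $e_{i,y_i}$. Hence $\varphi^0_{y_ix_i}=\psi^0_{y_ix_i}=0$.

\item \textbf{The Matrix Gives a Solution.} Compatibility with the comparisons says $\psi_{u_1}=\psi_\bullet\chi$. For $z\in V$ the class $\chi(e_{0,z})$ comes from $N_0$, which $\psi_\bullet$ maps into $M_\varepsilon$. Since $\varepsilon<2$, only generators $e_{0,z'}$ with $z'\in W$ are born by then. So $\psi^0$ maps $\K^V$ into, and hence onto, $\K^W$. The map that is $\psi^0$ on $\K^V$ and $\varphi^0$ on $\K^W$ is a solution. Without a solution we therefore have $c_1^\nat=2$. Both cases occur for $|V|=1$, with $k=0$ and $k=1$, and an approximation within a factor smaller than $2$ distinguishes them.\qedhere
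\end{steps}
\end{proof}

\section{Conclusion}

What the transfer discrepancy certifies is a property of the change of task, and for finite tasks there are exactly four possibilities (Theorem~\ref{thm:main}). Once a comparison is given, its delay measures the distance to exactness for every change of task (Theorem~\ref{thm:defect}). For glued data this delay is the length of one bar. It controls the functorial discrepancy within a factor that neither a sharper inequality nor, unless $\mathrm P=\mathrm{NP}$, an efficient algorithm can reduce (Theorems~\ref{thm:gluing} and~\ref{thm:hard}).

The classification assumes finite categories and finitely presented modules, and we do not claim that its constants $5$ and $2r$ are the best possible. The extremal covers are abstract finite metric spaces, so better bounds may hold for samples in a fixed low dimension. We make no claim about how these quantities relate to the accuracy of a trained model.

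\begin{thebibliography}{99}
\bibitem[Bauer et~al.(2026)]{bgs} U.~Bauer, C.~Gusel and L.~Scoccola. A metrically complete and Krull--Schmidt space of multiparameter persistence modules. arXiv:2603.12049, 2026.
\bibitem[Bauer and Lesnick(2015)]{bl} U.~Bauer and M.~Lesnick. Induced matchings and the algebraic stability of persistence barcodes. \emph{J. Comput. Geom.} 6(2), 2015. arXiv:1311.3681.
\bibitem[Bjerkevik(2021)]{bjerkevik} H.~B. Bjerkevik. On the stability of interval decomposable persistence modules. \emph{Discrete Comput. Geom.} 66, 2021.
\bibitem[Bjerkevik et~al.(2020)]{bbk} H.~B. Bjerkevik, M.~B. Botnan and M.~Kerber. Computing the interleaving distance is NP-hard. \emph{Found. Comput. Math.} 20, 2020. Numbering as in arXiv:1811.09165.
\bibitem[Brown(1982)]{brown} K.~S. Brown. \emph{Cohomology of Groups}. Springer, 1982.
\bibitem[Delgado-Garrido et~al.(2026)]{ladder} M.~Delgado-Garrido, L.~M. Salbu, \'A.~Torras-Casas and R.~Gonzalez-Diaz. A stable multipersistence invariant for ladder modules. arXiv:2610.23838, 2026.
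\bibitem[Di~Fabio and Landi(2011)]{difabio} B.~Di~Fabio and C.~Landi. A Mayer--Vietoris formula for persistent homology with an application to shape recognition in the presence of occlusions. \emph{Found. Comput. Math.} 11, 2011.
\bibitem[Govc and Skraba(2018)]{govc} D.~Govc and P.~Skraba. An approximate nerve theorem. \emph{Found. Comput. Math.} 18, 2018. arXiv:1608.06956.
\bibitem[Lesnick(2015)]{lesnick} M.~Lesnick. The theory of the interleaving distance on multidimensional persistence modules. \emph{Found. Comput. Math.} 15, 2015.
\bibitem[Lipsky et~al.(2011)]{lipsky} D.~Lipsky, P.~Skraba and M.~Vejdemo-Johansson. A spectral sequence for parallelized persistence. arXiv:1112.1245, 2011.
\bibitem[Melodia(2026)]{melodia} L.~Melodia. Learning transfers: Kan extensions of topological invariants of learned representations. arXiv:2606.07627, 2026.
\bibitem[Torras-Casas(2023)]{torras} \'A.~Torras-Casas. Distributing persistent homology via spectral sequences. \emph{Discrete Comput. Geom.} 70, 2023.
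\bibitem[Yoon and Ghrist(2020)]{yoon} H.~R. Yoon and R.~Ghrist. Persistence by parts: multiscale feature detection via distributed persistent homology. arXiv:2001.01623, 2020.
\end{thebibliography}
\end{document}
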